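# Recovering the quadratic variation from two continuous time moving averages with a common unknown kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two moving averages $X_i(t)=\int_0^t a(t-s)\,dZ_i(s)$, $i=1,2$, are observed on a bounded interval $[0,T]$. The unknown kernel $a$ is only assumed to be integrable and not to vanish identically near $0$. The driver $Z=(Z_1,Z_2)$ is an Itô semimartingale with locally bounded characteristics, whose quadratic variation is dominated near time $0$ by a nondegenerate diffusion part. We prove that the two paths determine the quadratic variation matrix of $Z$ on the whole of $[0,T]$, up to one multiplicative constant. One path is not enough, even for smooth kernels. For continuous drivers whose covariance is Hölder continuous at the origin, we also build a strongly consistent estimator from noisy discrete observations, provided that $X$ has Hölder paths. No rate of convergence is claimed.

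**Keywords.** Blind deconvolution. Continuous time moving average. Identifiability. Quadratic variation. Stochastic volatility.

**MSC 2020.** 62M09, 62G05, 60G48, 60H20.

## 1. Introduction

The quadratic variation of a semimartingale can be read from a single path. This is why volatilities and jumps are treated as known in the statistics of continuously observed processes. In many models of finance and turbulence, however, the semimartingale reaches the observer through a linear memory effect. The data then form a continuous time moving average (CMA)

$$X_i(t)=\int_0^t a(t-s)\,dZ_i(s),\qquad t\in[0,T],\tag{1}$$

which need not be a semimartingale.

Comte and Genon-Catalot (2021a) study $N$ independent paths of (1), driven by Wiener processes, and estimate $g=a^2$. When $a$ is $C^1$, they observe that the quadratic variation gives $g(0)$ exactly. For irregular kernels they rely on the identity $\mathbb EX_i^2(t)=\int_0^tg$. They ask for an extension to other drivers, and treat Lévy drivers in Comte and Genon-Catalot (2021b). If the driver has a time-varying volatility $\sigma$, the identity becomes $\mathbb EX_i^2=g*\mathbb E\sigma^2$, which confounds memory and volatility. Our question is whether the two can be separated when essentially nothing is known about the kernel.

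The answers known to us rest on the local shape of $a$. Barndorff-Nielsen *et al.* (2011) recover integrated volatility from power variations under regular variation conditions at the origin. Barndorff-Nielsen *et al.* (2014) remove the unknown normalization by estimating relative volatility, which is also our target. Gärtner and Podolskij (2015) show that, for kernels with several singular points, realized variance converges instead to a mixture of time-shifted volatilities. For pure jump drivers, Basse-O'Connor *et al.* (2017) assume that $a(t)\sim c\,t^\alpha$ at $0$ and that $a$ is smooth elsewhere. Sauri (2015) studies recovery of the driver for a given kernel. These works use one path and allow an infinite past.

We use the two features of the design of Comte and Genon-Catalot: the paths start from rest, and they share their kernel. We show that two such paths make all regularity assumptions on $a$ unnecessary. If $Z$ is an Itô semimartingale with a nondegenerate diffusive start, the unknown filter hides only one number in the quadratic variation $[Z]$, namely its overall scale. The drivers may be correlated, have different laws, and have drift, leverage and jumps of infinite activity. The kernel may even be random and depend on $Z$.

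The starting point is the cross-relation $X_1*Z_2=X_2*Z_1$, familiar in blind identification of finite filters (Xu *et al.* (1995), Moulines *et al.* (1995)). It gives an observable subspace which does not depend on $a$. We shift this subspace in frequency and show that its empirical distribution has a limit depending only on $[Z]$. This step is in the spirit of Jessen and Wintner (1935), Freedman and Lane (1980) and Malliavin and Mancino (2002). The main work is to prove that the limit determines $[Z]$. Near the origin, and without jumps, this is a relative of the Calabi rigidity of Gaussian analytic functions (Sodin (2000)). A resampling argument then carries the conclusion from the origin up to $T$.

Section 2 gives the assumptions and constructs the statistic. Section 3 states the identification theorems, and Section 4 deals with discrete noisy data. Section 5 contains concluding remarks. Proofs are in Section 6, and the classical tools are recalled in Section 7.

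## 2. A statistic which does not depend on the kernel

### 2.1. Assumptions and examples

We write $f*h(t)=\int_0^tf(t-s)h(s)ds$ and take as observation the $\mathbb R^2$-valued function

$$Y=a*Z\quad\text{on }[0,T].$$

If $a$ is square integrable, the stochastic Fubini theorem gives $Y(t)=\int_0^tX(s)ds$, so that observing $Y$ amounts to observing $X$. Vectors and matrices carry the Euclidean norm $|\cdot|$. The assumptions are as follows.

- **[H0]** $a\in\mathbb L^1([0,T])$, and $\int_0^\varepsilon|a|>0$ for every $\varepsilon>0$.
- **[H1]** $Z$ is an Itô semimartingale with $Z(0)=0$. Its differential characteristics $(b_t,c_t,F_t)$ are such that $|b_t|+|c_t|+\int\min(|x|^2,1)F_t(dx)$ is locally bounded.
- **[H2]** Almost surely, as $t\downarrow0$, the matrix $t^{-1}\int_0^tc_sds$ has an invertible limit $c_0$, and $t^{-1}\sum_{s\le t}|\Delta Z(s)|^2\to0$.

Assumption [H0] only excludes a pure delay. Assumption [H2] concerns time $0$ only, and the volatility may vanish later. Recall that

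$$[Z]_t=\int_0^tc_sds+\sum_{s\le t}\Delta Z(s)\Delta Z(s)^\top .$$

**Example 1.** Let $dZ_i=b_i(t)dt+\sigma_i(t)dW_i+h_i(t-)dL_i$ with càdlàg adapted coefficients. Assume that $\sigma_i(0)\ne0$, that $(W_1,W_2)$ is a Brownian motion with correlation in $(-1,1)$, and that the $L_i$ are Lévy processes without Gaussian part. Then [H1] holds. So does [H2], because $[L_i]$ is a driftless subordinator, whence $[L_i]_t/t\to0$ (Sato (1999), Theorem 43.20).

**Example 2.** Let $V_1,V_2$ be independent continuous solutions of the stochastic Volterra equation

$$V(t)=v_0+\int_0^ta(t-s)\{b(V(s))ds+\sigma(V(s))dW(s)\},$$

where $a\in\mathbb L^2$, the functions $b$ and $\sigma$ are continuous, and $\sigma(v_0)\ne0$. Then $X_i=V_i-v_0$ has the form (1), and [H1]-[H2] hold.

### 2.2. The cross-relation projection

Let $H_t=\mathbb L^2([0,t];\mathbb C^2)$ and $H=H_T$, with norm $\|\cdot\|$. Let $\mathcal D$ be the set of $x\in H$ which are not almost everywhere zero on any interval $[0,\varepsilon]$. Set

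$$x\wedge y=x_1*y_2-x_2*y_1 .$$

For $0<t\le T$, we denote by $\Pi_t(x)$ the orthogonal projection of $H_t$ onto $\{y:\ x\wedge y=0\text{ on }[0,t]\}$, and we put $\Pi=\Pi_T$. Projections are viewed as points of the unit ball of operators, which is compact and metrizable for the weak operator topology.

For $\omega\in\mathbb R$, let $U_\omega$ be multiplication by $e^{-\mathrm i\omega t}$, and let $x^\omega=U_\omega x+\mathrm i\omega\,(1*U_\omega x)$. For a semimartingale starting from $0$, integration by parts gives

$$Z^\omega(t)=\int_0^te^{-\mathrm i\omega s}dZ(s).$$

**Proposition 1.**

*(i) The map $\Pi_t$ is Borel on $H$ and continuous at every point of $\mathcal D$.*

*(ii) For $x,x'\in\mathcal D$, we have $\Pi_t(x)=\Pi_t(x')$ if and only if $x\wedge x'=0$ on $[0,t]$. In particular, under* [H0], *$a*x\in\mathcal D$ and $\Pi(a*x)=\Pi(x)$.*

*(iii) $U_\omega\Pi(x)U_\omega^{-1}=\Pi(x^\omega)$.*

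Thus $\Pi(Y)=\Pi(Z)$. For $x\in H$ and $k\geq1$, define

$$\hat\pi_k(x)=\text{the law of }U_\omega\Pi(x)U_\omega^{-1}\text{ when }\omega\text{ is uniform on }[-2^k,2^k].\tag{2}$$

Our statistic is $\hat\pi_k(Y)$. We fix a metric $\mathsf d\le1$ for the weak convergence of such laws.

### 2.3. The high frequency limit

Let $\mathcal Q$ be the set of functions on $[0,T]$ of the form

$$Q(t)=C(t)+\sum_{t_j\le t}\Delta_j\Delta_j^\top$$

with the following properties:

- $C$ is a Lipschitz nondecreasing function with values in the real symmetric $2\times2$ matrices, and $C(0)=0$.
- The times $t_j\in(0,T)$ are linearly independent over $\mathbb Q$, the vectors $\Delta_j\in\mathbb R^2$ are nonzero, and $\sum|\Delta_j|^2<\infty$. There may be no jumps at all.
- As $t\downarrow0$, $C(t)/t$ has an invertible limit $c_0$, and $\sum_{t_j\le t}|\Delta_j|^2=o(t)$.

To $Q\in\mathcal Q$ we attach the $\mathbb C^2$-valued process with independent increments

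$$\xi_Q(t)=G(t)+\sum_{t_j\le t}\chi_j\Delta_j .\tag{3}$$

Here $G=(G^{(1)}+\mathrm iG^{(2)})/\sqrt2$, where $G^{(1)},G^{(2)}$ are Gaussian martingales with covariance $C$. The $\chi_j$ are uniform on the unit circle, and all these objects are independent. Since $\int_0^\varepsilon\xi_Q$ has a density for each $\varepsilon>0$, we have $\xi_Q\in\mathcal D$ almost surely. Let $\lambda_Q$ be the law of $\xi_Q$ in $H$, and let $\pi_Q$ be the law of $\Pi(\xi_Q)$.

**Proposition 2.** *Assume* [H1]-[H2]. *Almost surely, $[Z]\in\mathcal Q$ and, for every $a$ satisfying* [H0],

$$\hat\pi_k(a*Z)\longrightarrow\pi_{[Z]}\qquad\text{as }k\to\infty .$$

## 3. Identification of the quadratic variation

Multiplying $Q$ by a positive constant does not change $\pi_Q$. The central result is that this is the only ambiguity.

**Theorem 1.** *If $Q,Q'\in\mathcal Q$ and $\pi_Q=\pi_{Q'}$, then $Q'$ is a constant multiple of $Q$ on $[0,T]$.*

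Together with Proposition 2, it gives exact recovery.

**Theorem 2.** *There is a Borel map $\Phi$ on $H$, depending only on $T$, with the following property. If $Z$ satisfies* [H1]-[H2], *then almost surely*

$$\Phi(a*Z)=\left(\frac{[Z]_t}{\operatorname{tr}[Z]_T}\right)_{t\in[0,T]}$$

*simultaneously for all kernels $a$ satisfying* [H0].

The exceptional event does not depend on $a$, so the kernel may be an arbitrary functional of $Z$. With $N>2$ paths and $c_0$ invertible, the theorem applies to each pair. The diagonal entries link the constants, so the $N\times N$ matrix $[Z]$ is again determined up to one factor.

**Example 1** (*continued*). Two paths determine $\sigma_i^2(t)/\sigma_1^2(0)$ for all $t<T$. They also determine the correlation of $W_1$ and $W_2$, the jump times of $Z$, and the ratios $|\Delta Z_i(t)|/|\sigma_1(0)|$.

**Example 2** (*continued*). Two paths determine the function $\sigma^2/\sigma^2(v_0)$ on the set of visited states, without any knowledge of $a$ or $b$.

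**Remark 1.** Consider the model of Comte and Genon-Catalot (2021a) with $dZ_i=\sigma(t)dW_i$, where $\sigma\in C^1$ is deterministic and unknown, and $\sigma(0)=1$. By Theorem 2, the first two paths give $\sigma^2$. They therefore give the solution $r$ of $r+(\sigma^2)'+r*(\sigma^2)'=0$. Since

$$\mathbb E\,(X_i^2+r*X_i^2)(t)=\int_0^tg,$$

the moment-based projection estimator of that paper can be computed with $X_i^2+r*X_i^2$ in place of $X_i^2$.

The normalization in Theorem 2 is unavoidable, since a constant can be moved from $a$ to $Z$. The driver itself is not determined either. Indeed, if $h,r\in C^1$ satisfy $h+r+h*r=0$, then the pair $(a+a*h,\ Z+r*Z)$ satisfies the assumptions and produces the same $Y$. Finally, the number of paths cannot be reduced.

**Proposition 3.** *Consider the two real drivers $Z=W$ and $Z=\int_0^\cdot(1+s)dW(s)$. No Borel map $\Phi_1$ satisfies $\Phi_1(a*Z)=[Z]/[Z]_T$ almost surely for both drivers and for every deterministic $C^\infty$ kernel satisfying* [H0].

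## 4. Estimation from discrete noisy data

In this section we add the assumption:

- **[H3]** $Z$ is continuous and, almost surely, $[Z]_t=tc_0+O(t^{1+\gamma})$ as $t\downarrow0$, for some unknown and possibly random $\gamma>0$.

We suppose that the data provide approximations $Y_n$ of $Y$ such that, for a known positive sequence $\varepsilon_n\to0$,

$$\|Y_n-Y\|\le\varepsilon_n\quad\text{for all large }n,\text{ almost surely.}\tag{4}$$

For instance, let $X$ have Hölder paths of some unknown order. Suppose that we observe $X(lT/n)+e_{l,n}$, $l=1,\dots,n$, where the errors are independent and centered, with uniformly bounded fourth moments. Let $Y_n(t)$ be $T/n$ times the sum of the observations made up to time $t$. The discretization error is polynomially small. Doob's inequality and the Borel–Cantelli lemma control the noise, and (4) holds with $\varepsilon_n=1/\log n$.

For an integer $K\geq 1$, let $\mathcal C_K$ be the set of $K$-Lipschitz functions $Q\in\mathcal Q$ such that

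$$c_0\ge I/K\quad\text{and}\quad|Q(t)-tc_0|\le Kt\,(t/T)^{1/K}\ \text{ on }[0,T].$$

These sets increase with $K$ and are compact for uniform convergence. Under [H1]-[H3], $[Z]$ belongs to one of them.

**Lemma 1.** *The map $Q\mapsto\pi_Q$ is continuous on $\mathcal C_K$. Moreover, there are numbers $e_K(k)$, depending only on $K,k,T$, nondecreasing in $K$ and tending to $0$ as $k\to\infty$, with the following property. Under* [H0]-[H3], *almost surely on $\{[Z]\in\mathcal C_K\}$,*

$$\mathsf d(\hat\pi_k(Y),\pi_{[Z]})\le e_K(k)\quad\text{for all large }k.$$

Both $k$ and $K$ are selected from the data. Fix a countable dense subset $H^0$ of $H$.

1. Let $k_n$ be the largest $k\le n$ such that $\mathsf d(\hat\pi_k(x),\hat\pi_k(Y_n))\le1/k$ for all $x\in H^0$ with $\|x-Y_n\|<2\varepsilon_n$.
2. Let $K_n$ be the smallest $K$ such that
$$\min_{Q\in\mathcal C_K}\mathsf d(\hat\pi_{k_n}(Y_n),\pi_Q)\le e_K(k_n)+1/k_n .$$
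3. Let $\widehat Q_n\in\mathcal C_{K_n}$ be a measurably chosen minimizer. If no $K$ qualifies, set $\widehat Q_n(t)=tI$.

**Theorem 3.** *Assume* [H0]-[H3] *and (4). Then, almost surely,*

$$\sup_{t\le T}\left|\frac{\widehat Q_n(t)}{\operatorname{tr}\widehat Q_n(T)}-\frac{[Z]_t}{\operatorname{tr}[Z]_T}\right|\longrightarrow0 .$$

## 5. Concluding remarks

Under [H0]-[H2], two moving averages with a common kernel reveal the quadratic variation of their drivers, up to scale, just as direct observation would. The second path replaces the assumptions on the shape of the kernel that power variation methods need.

The start from rest matters. Suppose that $Z$ starts at time $-2T$ and that $a=\mathbf 1_{[0,\infty)}+\mathbf 1_{[2T,\infty)}$. Then $dX(t)=dZ(t)+dZ(t-2T)$ on $[0,T]$, and present and past volatilities are superposed.

Theorem 3 is a consistency result, and its estimator is not meant as a practical algorithm. Rates over specified classes of kernels remain to be found. Some nondegeneracy is necessary, since the case $Z_1=Z_2$ reduces to one path. We do not know whether [H2] can be weakened to the invertibility of $[Z]_t$ for all $t>0$.

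## 6. Proofs

We write $\|\cdot\|_q$ for the norm of $\mathbb L^q(\mathbb P)$, and $\mathsf M_R[f]=(2R)^{-1}\int_{-R}^Rf(\omega)d\omega$. The facts (A1)-(A4) are stated in Section 7.

### 6.1. Proof of Proposition 1

(i) Let $B_x:y\mapsto x\wedge y$, acting from $H_t$ to $\mathbb L^2([0,t])$. By Young's inequality, $x\mapsto B_x$ is continuous in operator norm. The projection $\Pi_t(x)$ is the strong limit of $(I+nB_x^*B_x)^{-1}$, so it is a Borel function of $x$.

Let $x\in\mathcal D$. We claim that the functions $f*x$, $f\in\mathbb L^2([0,t])$, are dense in $\ker B_x$. They clearly belong to it. One coordinate of $x$, say $x_1$, does not vanish identically near $0$. If $h\in\mathbb L^\infty([0,t])$ annihilates all $f*x_1$ with $f\in\mathbb L^1$, then $x_1*h(t-\cdot)=0$ on $[0,t]$, and $h=0$ by (A1). By the Hahn–Banach theorem, there are $f_n\in\mathbb L^1$ such that $f_n*x_1-n\mathbf 1_{[0,1/n]}\to0$ in $\mathbb L^1$. For $y\in\ker B_x$ we have $y_1*x=x_1*y$. Hence

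$$(f_n*y_1)*x=(f_n*x_1)*y\to y,$$

which proves the claim.

Now let $x^n\to x$ in $H$. We have $\Pi_t(x^n)(f*x^n)=f*x^n$ and $\Pi_t(x^n)B_{x^n}^*f=0$. It follows that $\Pi_t(x^n)(f*x)\to f*x$ and $\Pi_t(x^n)B_x^*f\to0$. The vectors $f*x$ and $B_x^*f$ are dense in $\ker B_x$ and in its orthogonal complement respectively. Thus $\Pi_t(x^n)\to\Pi_t(x)$ strongly.

(ii) Since $x'\in\ker B_{x'}$, equality of the projections implies $x\wedge x'=0$. Conversely, we have the identity

$$(x\wedge x')*y+(x'\wedge y)*x+(y\wedge x)*x'=0 .$$

If $x\wedge x'=0$ and $x\wedge y=0$ on $[0,t]$, it gives $(x'\wedge y)*x=0$, so that $x'\wedge y=0$ by (A1). By symmetry the two kernels coincide. Finally, $a*x\in\mathcal D$ by (A1), and $(a*x)\wedge x=0$.

(iii) From $U_\omega(x\wedge y)=U_\omega x\wedge U_\omega y$ we get $U_\omega\Pi(x)U_\omega^{-1}=\Pi(U_\omega x)$. The operator $f\mapsto f+\mathrm i\omega(1*f)$ is injective, so $\Pi(U_\omega x)=\Pi(x^\omega)$. □

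### 6.2. Proof of Proposition 2

*Step 1: jump times.* An Itô semimartingale does not jump at predictable times, and in particular not at $T$. Let $\tau_1<\tau_2<\cdots$ be the times of the jumps larger than $1/n$, and let $S$ be a fixed rational combination of $\tau_1,\dots,\tau_{m-1}$. The time equal to $S$ on $\{S>\tau_{m-1}\}$ and to $+\infty$ elsewhere is predictable. Hence $\mathbb P(\tau_m=S<\infty)=0$. The jump times are therefore linearly independent over $\mathbb Q$. With [H1]-[H2], this gives $[Z]\in\mathcal Q$ and $Z\in\mathcal D$ almost surely.

For a fixed path, let $m_R$ be the law of $Z^\omega$ in $H$ when $\omega$ is uniform on $[-R,R]$. By Proposition 1 and the continuous mapping theorem, it suffices to prove that, almost surely,

$$m_R\to\lambda_{[Z]}\quad\text{weakly, as }R=2^k\to\infty.\tag{5}$$

The proof of (5) does not use [H2]. By stopping, we may assume that the process in [H1] is bounded by a constant.

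*Step 2: second moments.* Let $L$ be a square integrable martingale, starting from $0$, whose predictable bracket has a bounded density. Itô's formula and the stochastic Fubini theorem give

$$\mathsf M_R\big[|L^\omega(t)|^2\big]=\operatorname{tr}[L]_t+2\int_0^t\left(\int_0^{s-}\frac{\sin R(s-v)}{R(s-v)}\,dL(v)\right)\cdot dL(s).$$

The last term has second moment $O(1/R)$, uniformly in $t$. Therefore

$$\Big\|\mathsf M_R\big[\|L^\omega\|^2\big]-\int_0^T\operatorname{tr}[L]_t\,dt\Big\|_2\lesssim R^{-1/2},\tag{6}$$

and the difference tends to $0$ almost surely along $R=2^k$.

*Step 3: the continuous martingale part $Z^c$.* Fix $y\in H$ and set $\phi(s)=\int_s^T\bar y$. Then $\operatorname{Re}\langle (Z^c)^\omega,y\rangle=\ell_\omega(T)$, where

$$\ell_\omega(t)=\int_0^t\operatorname{Re}\big(e^{-\mathrm i\omega s}\phi(s)\big)\cdot dZ^c(s).$$

Its bracket is

$$\langle\ell_\omega\rangle_T=v+\frac12\operatorname{Re}\int_0^Te^{-2\mathrm i\omega s}\phi^\top c_s\phi\,ds,\qquad v=\frac12\int_0^T\phi^*c_s\phi\,ds .$$

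The number $v$ is the variance of $\operatorname{Re}\langle G,y\rangle$ for the process $G$ attached to $[Z]$ in (3). By Plancherel's identity, $\mathsf M_R[|\langle\ell_\omega\rangle_T-v|]\lesssim R^{-1/2}$.

Consider the bounded martingales $\mathcal E_\omega=\exp(\mathrm i\ell_\omega+\frac12\langle\ell_\omega\rangle)$. For $u\in\mathbb R$,

$$S_R(u):=\mathsf M_R\big[e^{\mathrm i\omega u}(\mathcal E_\omega(T)-1)\big]=\frac{\mathrm i}2\int_0^T(A^-\phi+A^+\bar\phi)\cdot dZ^c,$$

where $A^\pm(t)=\mathsf M_R[e^{\mathrm i\omega(u\pm t)}\mathcal E_\omega(t)]$.

Split $[0,T]$ into $O(R^{1/2})$ intervals of length at most $R^{-1/2}$. On each of them, replace $\mathcal E_\omega(t)$ by its value at the left endpoint. By the Burkholder–Davis–Gundy and Minkowski inequalities, this changes $A^\pm(t)$ by $O(R^{-1/4})$ in $\mathbb L^{12}(\mathbb P)$. After the replacement, Plancherel's identity bounds the integral of $|A^\pm|^2$ over each interval by $O(1/R)$. A second use of the Burkholder–Davis–Gundy inequality yields

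$$\sup_u\|S_R(u)\|_{12}\lesssim R^{-1/4}.\tag{7}$$

All constants in this step are at most $\kappa_0\exp(\kappa_0\|y\|^2)$, with $\kappa_0$ independent of $y$.

The function $S_R$ has Lipschitz constant $O(R)$. Using a grid of step $R^{-2}$, we get $\mathbb E\sup_{u\in J}|S_R(u)|^{12}\lesssim1/R$ for each bounded interval $J$. Consequently, almost surely and for all $u\in\mathbb R$ simultaneously,

$$\mathsf M_{2^k}\big[e^{\mathrm i\omega u}e^{\mathrm i\ell_\omega(T)}\big]\to e^{-v/2}\mathbf 1_{\{u=0\}}.\tag{8}$$

*Step 4: conclusion.* Apply (8) to the countably many vectors $y$ of (A3). Taking $u=0$ and using (6), we see that the law of $(Z^c)^\omega$ converges to that of $G$. Next take $u=\sum n_jt_j$ with integers $n_j$. By Step 1, $u=0$ only if all $n_j$ vanish. Hence $(Z^c)^\omega$ and any finite family of phases $e^{-\mathrm i\omega t_j}$ converge jointly in law to $G$ and independent uniform phases $\chi_j$.

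Write $Z=Z^c+J^n+L^n+B^n$. Here $J^n$ is the sum of the jumps larger than $1/n$, $L^n$ is the compensated sum of the other jumps, and $B^n$ is Lipschitz. We have just identified the limit law of $(Z^c+J^n)^\omega$, and this limit tends to $\lambda_{[Z]}$ as $n\to\infty$. By Plancherel's identity, $\mathsf M_R[\|(B^n)^\omega\|^2]=O(1/R)$ for fixed $n$. By (6),

$$\lim_k\mathsf M_{2^k}\big[\|(L^n)^\omega\|^2\big]\le T\sum_j|\Delta_j|^2\mathbf 1_{\{|\Delta_j|\le1/n\}},$$

which tends to $0$ as $n\to\infty$. Theorem 3.2 of Billingsley (1999) now gives (5). □

### 6.3. Proof of Theorem 1

Since $\pi_Q=\pi_{Q'}$, we can construct $\xi=\xi_Q$ and $\xi'=\xi_{Q'}$ on one probability space so that $\Pi(\xi)=\Pi(\xi')$. For instance, take them conditionally independent given this common projection. By Proposition 1,

$$\xi\wedge\xi'=0\quad\text{on }[0,T].\tag{9}$$

Only (9) and the two marginal laws will be used. Objects attached to $Q'$ carry a prime.

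#### 6.3.1. Laplace transforms

For $p\ge1$, set

$$\eta_p=\sqrt{2p}\int_0^Te^{-pt}d\xi(t)=G_p+\mu_p,\qquad\mu_p=\sum_j\alpha_j\chi_j,\quad\alpha_j=\sqrt{2p}\,e^{-pt_j}\Delta_j .$$

The vector $G_p$ is circular Gaussian with covariance $V_p=2p\int_0^Te^{-2pt}dC(t)$. The behaviour of $Q$ at $0$ implies

$$V_p\to c_0,\qquad\mathbb E|\mu_p|^2\to0\qquad\text{as }p\to\infty.\tag{10}$$

In particular, the density of $\eta_p$ on $\mathbb C^2$ is bounded uniformly in $p$. Thus $\sup_p\mathbb E|\eta_p|^{-q}<\infty$ for $0<q<4$.

For nonzero $z,z'\in\mathbb C^2$, define

$$\psi(z)=\frac{zz^*}{|z|^2},\qquad\delta(z,z')=\frac{|z_1z_2'-z_2z_1'|}{|z||z'|}=\frac{|\psi(z)-\psi(z')|}{\sqrt2}.$$

The function $\delta$ is bounded by $1$ and satisfies the triangle inequality.

**Lemma 2.** *Let $0<t\le T$. For any coupling of $\xi_Q$ and $\xi_{Q'}$ such that $\xi\wedge\xi'=0$ on $[0,t]$,*

$$\|\delta(\eta_p,\eta_p')\|_2\le e^{-pt+o(p)},$$

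*where $o(p)$ does not depend on the coupling.*

**Proof.** Extend both processes as constants after $T$. Then $\eta_p=\sqrt{2p}\,p\int_0^\infty e^{-ps}\xi(s)ds$, so that

$$\det(\eta_p,\eta_p')=2p^3\int_t^\infty e^{-ps}(\xi\wedge\xi')(s)\,ds .$$

By Khintchine's inequality, all moments of $\xi(s)$ and $\xi'(s)$ are bounded in $s$. Hence $\|(\xi\wedge\xi')(s)\|_q\lesssim s$ and $\|\det(\eta_p,\eta'_p)\|_q\lesssim p^3e^{-pt}$ for every finite $q\geq 1$. Hölder's inequality and the negative moments above give $\|\delta(\eta_p,\eta_p')\|_r\lesssim p^3e^{-pt}$ for $1\le r<2$. Since $\delta\le1$, we have $\|\delta\|_2\le\|\delta\|_r^{r/2}$, and $r$ can be taken arbitrarily close to $2$. □

#### 6.3.2. The initial covariance

Let $\gamma$ be a standard circular Gaussian vector in $\mathbb C^2$. For Hermitian $V>0$ and $m\in\mathbb C^2$, set

$$\Psi(V,m)=\mathbb E\,\psi(V^{1/2}\gamma+m),\qquad\Theta(V)=\Psi(V,0).$$

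The function $\Psi$ is the convolution of a bounded function with a Gaussian density. Each of its derivatives is therefore bounded, uniformly in $m$ and locally uniformly in $V$.

In an eigenbasis of $V$, with eigenvalues $v_1,v_2$, the matrix $\Theta(V)$ is diagonal with entries $h(v_1/v_2)$ and $1-h(v_1/v_2)$, where

$$h(r)=\int_0^1\frac{rx}{rx+1-x}\,dx,\qquad h'>0,\quad h(1)=\frac12,\quad h'(1)=\frac16 .$$

Thus $\Theta(V)$ determines $V$ up to scale, as is usual for angular Gaussian laws (Tyler (1987)). Lemma 2 and (10) give $\Theta(c_0)=\Theta(c_0')$, so $c_0'$ is a multiple of $c_0$. Relation (9) is preserved if we rescale $\xi'$, or apply the same invertible real matrix to $\xi$ and $\xi'$. We may therefore assume that

$$c_0=c_0'=I,$$

and we must prove that $Q=Q'$.

For a $2\times2$ matrix $A$, put

$$A^\circ=A-\tfrac12(\operatorname{tr}A)I,\qquad\mathcal L_A=\sum_{k,l}A_{kl}\frac{\partial^2}{\partial z_k\partial\bar z_l}.$$

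The value of $h'(1)$ shows that $D\Theta(I)A=A^\circ/3$ for Hermitian $A$. The heat equation reads $D_V\Psi\,A=\mathcal L_A\Psi$, where $\mathcal L_A$ acts on $m$. By complex linearity,

$$\mathcal L_A\Psi(I,0)=A^\circ/3\quad\text{for every complex matrix }A.\tag{11}$$

We write $u_p\approx v_p$ if $u_p-v_p=O(e^{-\varepsilon p})$ for some $\varepsilon>0$. The next two parts show that $Q=Q'$ near $0$.

#### 6.3.3. Case where neither function has jumps near the origin

Here $\|\mu_p\|_2\approx0$ and $\|\mu_p'\|_2\approx0$. Lemma 2 gives $\Theta(V_p)\approx\Theta(V_p')$. The map $\Theta$ is scale invariant, and $D\Theta(I)$ is injective on traceless matrices. Hence

$$V_p'\approx s_pV_p,\qquad s_p=\operatorname{tr}V_p'/\operatorname{tr}V_p\to1.\tag{12}$$

To control $s_p$ we use two values of $p$. For a $4\times4$ matrix $\Sigma>0$, let $\Gamma(\Sigma)=\mathbb E\,\delta(z,z')^2$, where $(z,z')$ is circular Gaussian with covariance $\Sigma$. This function is smooth. On the matrices $\left(\begin{smallmatrix}I&\rho I\\\rho I&I\end{smallmatrix}\right)$, it equals $1/2$ at $\rho=0$ and tends to $0$ as $\rho\uparrow1$. Its derivative in $\rho$ is therefore nonzero at some $\rho_*\in(0,1)$. Choose $\kappa>1$ with $2\sqrt\kappa/(1+\kappa)=\rho_*$.

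Let $p\to\infty$ with $q/p\to\kappa$, and put $m=(p+q)/2$. The covariance of $(G_p,G_q)$ is

$$\Sigma(\rho)=\begin{pmatrix}V_p&\rho V_m\\\rho V_m&V_q\end{pmatrix},\qquad\rho=\frac{2\sqrt{pq}}{p+q}.$$

By (12), the covariance of $(G'_p/\sqrt{s_p},\,G_q'/\sqrt{s_q})$ is exponentially close to $\Sigma(\rho')$, where $\rho'=\rho s_m/\sqrt{s_ps_q}$.

Lemma 2 and the triangle inequality give $\mathbb E\,\delta(\eta_p,\eta_q)^2\approx\mathbb E\,\delta(\eta'_p,\eta'_q)^2$. The jump parts change these expectations by exponentially small amounts, and $\delta$ is scale invariant in each argument. Thus $\Gamma(\Sigma(\rho))\approx\Gamma(\Sigma(\rho'))$. Both $\rho$ and $\rho'$ tend to $\rho_*$, and $V_p,V_q,V_m$ tend to $I$. The mean value theorem gives $\rho\approx\rho'$. With $f(p)=\log s_p$, this reads

$$f(p)+f(q)\approx2f\big((p+q)/2\big).$$

Apply this to the pairs $(p+1,\kappa p)$ and $(p,\kappa p+1)$, which have the same midpoint. The increments $d(p)=f(p+1)-f(p)$ then satisfy $d(p)\approx d(\kappa p)$. Since $f$ and $d$ vanish at infinity,

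$$d(p)=\sum_{l\ge0}\big(d(\kappa^lp)-d(\kappa^{l+1}p)\big)\approx0,\qquad f(p)=-\sum_{l\ge0}d(p+l)\approx0 .$$

So $V_p\approx V_p'$, and (A2) shows that $Q=Q'$ near $0$.

#### 6.3.4. Case where jumps accumulate at the origin

By symmetry, assume that the jumps of $Q$ accumulate at $0$. Let $\Lambda$ be the set of finite integer combinations $u=\sum n_jt_j$ with $\sum n_j=0$. The coefficients are unique, and we set

$$\chi^u=\prod_j\chi_j^{n_j},\qquad|u|_Q=\sum_j|n_j|t_j .$$

Since $\Psi(V,e^{\mathrm i\theta}m)=\Psi(V,m)$, the Fourier expansion in the phases has the form

$$\Psi(V_p,\mu_p)=\sum_{u\in\Lambda}\beta(u,p)\chi^u .$$

For $u\notin\Lambda$ we put $\beta(u,p)=0$ and $\chi^u=1$.

*Comparison of the coefficients.* The process $\xi^\omega$ has the law of $\xi$, and its phases are $e^{-\mathrm i\omega t_j}\chi_j$. Let $\eta_p^\omega$ be its normalized Laplace transform. By the Riemann–Lebesgue lemma, the Gaussian parts of $\eta_p^\omega$ and $\eta_p^{\tilde\omega}$ become independent in total variation as $|\omega-\tilde\omega|\to\infty$. Hence the conditional variance of $\mathsf M_R[e^{\mathrm i\omega u}\psi(\eta_p^\omega)]$, given the phases, tends to $0$ uniformly. Computing its conditional mean from the Fourier expansion gives

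$$\mathsf M_R\big[e^{\mathrm i\omega u}\psi(\eta_p^\omega)\big]\to\beta(u,p)\chi^u\quad\text{in }\mathbb L^2(\mathbb P)\text{ as }R\to\infty.$$

By Proposition 1, the pair $(\xi^\omega,\xi'^\omega)$ satisfies (9). Lemma 2 applies to it uniformly in $\omega$, so

$$\|\beta(u,p)\chi^u-\beta'(u,p)\chi'^u\|_2\le e^{-pT+o(p)}.\tag{13}$$

*Size of the coefficients.* In the formula $\beta(u,p)=\mathbb E[\overline{\chi^u}\,\Psi(V_p,\mu_p)]$, replace $\alpha_j$ by $s_j\alpha_j$, with $s_j\in[0,1]$, for each $j$ such that $n_j\ne0$. The derivatives in $s_j$ of order less than $|n_j|$ vanish at $s_j=0$. Indeed, they integrate $\chi_j^{-n_j}$ against a trigonometric polynomial of lower degree. Taylor's formula in each of these variables gives, for fixed $u$,

$$|\beta(u,p)|\lesssim\prod_j|\alpha_j|^{|n_j|}=e^{-p|u|_Q+o(p)}.\tag{14}$$

Call $t_j-t_k$, with $j\ne k$, a *root* of $Q$. If $w$ is uniform on the unit disc, Green's formula gives $\mathbb E[\bar\chi f(\chi)]=\mathbb E\,\partial f(w)$ and $\mathbb E[\chi f(\chi)]=\mathbb E\,\bar\partial f(w)$. Therefore

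$$\beta(t_j-t_k,p)=2p\,e^{-p(t_j+t_k)}K_p^{jk}(V_p),\qquad K_p^{jk}(V)=\mathbb E\,\mathcal L_{\Delta_j\Delta_k^\top}\Psi(V,\tilde\mu_p).\tag{15}$$

Here $\tilde\mu_p$ is $\mu_p$ with $\chi_j,\chi_k$ replaced by independent points uniform on the disc. By (10), $K_p^{jk}$ converges in $C^1$ near $I$ to $K^{jk}=\mathcal L_{\Delta_j\Delta_k^\top}\Psi(\cdot,0)$. By (11),

$$K^{jk}(I)=(\Delta_j\Delta_k^\top)^\circ/3 .$$

This is nonzero, since a matrix of rank one is not scalar. Thus $|\beta(u,p)|=e^{-p|u|_Q+o(p)}$ for every root $u$.

*The jump times agree.* Let $u$ be a root of $Q$ with $|u|_Q<T$. By (13), and by (14) applied to $Q'$, we have $u\in\Lambda'$ and $|u|_{Q'}\le|u|_Q$. The same statement holds with $Q$ and $Q'$ exchanged.

Pairing the positive and negative coefficients of $u$ in $\Lambda'$, write $u=u_1+\dots+u_m$, where the $u_l$ are roots of $Q'$ and $\sum|u_l|_{Q'}=|u|_{Q'}$. Then each $u_l$ lies in $\Lambda$, and

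$$|u|_Q\le\sum_l|u_l|_Q\le\sum_l|u_l|_{Q'}=|u|_{Q'}\le|u|_Q .$$

Equality holds throughout, so the coefficients of the $u_l$ in $\Lambda$ do not cancel. Every nonzero element of $\Lambda$ has $\sum|n_j|\ge2$, and $u$ has $\sum|n_j|=2$. Hence $m=1$.

So, whenever $j\ne k$ and $t_j+t_k<T$, two jump times of $Q'$ have the same difference and the same sum as $t_j,t_k$, and hence equal them. Since $t_k$ can be arbitrarily small, every jump time of $Q$ is one of $Q'$. The jumps of $Q'$ then accumulate at $0$, and the converse follows. We index the two families in the same way.

*The jumps agree up to sign.* For $j\ne k$ and $t_j+t_k<T$, divide (13) by $2pe^{-p(t_j+t_k)}$ and let $p\to\infty$. Almost surely,

$$(\Delta_j\Delta_k^\top)^\circ\chi_j\bar\chi_k=(\Delta_j'\Delta_k'^\top)^\circ\chi_j'\bar\chi_k' .$$

Let $v=(1,\mathrm i)^\top$ and $x_j=v^\top\Delta_j\ne0$. As $v^\top v=0$, multiplying by $v^\top$ on the left and by $v$ on the right gives

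$$x_jx_k\chi_j\bar\chi_k=x_j'x_k'\chi_j'\bar\chi_k' .$$

Given $j$, choose two other indices $k,l$ with $t_k,t_l$ small. Multiply the identities for $(j,k)$ and $(l,j)$, and divide by the one for $(l,k)$. We obtain $x_j^2=x_j'^2$, that is, $\Delta_j'=\pm\Delta_j$. The jump parts of $Q$ and $Q'$ coincide.

*The continuous parts agree near $0$.* Now $\mu_p$ and $\mu'_p$ have the same law, and $K_p'^{jk}=\pm K_p^{jk}$. Fix $j\ne k$ with $t_j+t_k<T$, and set

$$\Xi_p(V)=\big(\mathbb E\,\Psi(V,\mu_p),\ |K_p^{jk}(V)|^2\big).$$

By (13) and (15), $\Xi_p(V_p)\approx\Xi_p(V_p')$. Moreover, $\Xi_p\to\Xi=(\Theta,|K^{jk}|^2)$ in $C^1$ near $I$. The differential $D\Xi(I)$ is injective: the kernel of $D\Theta(I)$ is $\mathbb RI$, while $K^{jk}(sI)=K^{jk}(I)/s\ne0$. Since

$$\Xi_p(V_p)-\Xi_p(V'_p)=(D\Xi(I)+o(1))(V_p-V_p'),$$

we get $V_p\approx V_p'$. By (A2), $Q=Q'$ near $0$.

#### 6.3.5. Propagation up to time $T$

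**Lemma 3.** *If $Q=Q'$ on $[0,\tau]$ with $0<\tau<T$, then $Q=Q'$ on $[0,\tau_1)$, where $\tau_1=\min\{(T+\tau)/2,\ 3\tau/2\}$.*

**Proof.** We compare $\xi$ and $\xi'$ with a third process, resampled from what they have in common up to time $\tau$.

By (9) and Proposition 1, $P:=\Pi_\tau(\xi)=\Pi_\tau(\xi')$. Let $U$ be uniform on $[0,1]$ and independent of $(\xi,\xi')$. Choose a measurable map $F$ such that $\hat\xi=F(P,U)$ satisfies

$$(\hat\xi,P)\overset{\text{law}}=(\xi,P).$$

Then $\Pi_\tau(\hat\xi)=P$ almost surely. Hence $\hat\xi\wedge\xi=\hat\xi\wedge\xi'=0$ on $[0,\tau]$.

Drop the index $p$, and write $\eta=\eta^0+\eta^1$, where the two terms are the integrals over $[0,\tau]$ and $(\tau,T]$. Split $\eta'$ in the same way. The projection $P$ is one and the same function of either path restricted to $[0,\tau]$, and these two restrictions have the same law. Therefore:

- $(\hat\eta,\eta^0)$ and $(\hat\eta,\eta'^0)$ have the same law;
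- $\eta^1$ is independent of $(\hat\eta,\eta^0)$, and $\eta'^1$ is independent of $(\hat\eta,\eta'^0)$.

We want to bound the real symmetric matrix

$$A=\mathbb E\,\eta^1(\eta^1)^*-\mathbb E\,\eta'^1(\eta'^1)^*=2p\int_0^Te^{-2pt}d(Q-Q')(t).$$

We may assume $A\ne0$. Let $\nu=(-\hat\eta_2,\hat\eta_1)^\top/|\hat\eta|$, where subscripts now denote coordinates. Define

$$w=\frac{\nu^\top A\bar\nu}{|A|}\in[-1,1],\qquad f(z)=w\,\delta(\hat\eta,z)^2=w\,\frac{|\nu^\top z|^2}{|z|^2}.$$

*Upper bound.* By the triangle and Cauchy–Schwarz inequalities, and three applications of Lemma 2,

$$|\mathbb Ef(\eta)-\mathbb Ef(\eta')|\le\|\delta(\eta,\eta')\|_2\big(\|\delta(\hat\eta,\eta)\|_2+\|\delta(\hat\eta,\eta')\|_2\big)\le e^{-p(T+\tau)+o(p)}.\tag{16}$$

*Expansion.* The derivatives of $f$ of order $k\le3$ are $O(|z|^{-k})$, uniformly in $\hat\eta$. Hence $f(z+y)$ differs from its second order Taylor polynomial at $z$ by $O(|y|^3/|z|^3)$. This follows from Taylor's formula if $|y|\le|z|/2$, and by bounding each term separately otherwise.

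The Gaussian part of $\eta^0$ has covariance tending to $I$, so $\mathbb E|\eta^0|^{-3}$ is bounded. Also $\|\eta^1\|_3\lesssim\sqrt p\,e^{-p\tau}$. The law of $\eta^1$ is invariant under multiplication by $e^{\mathrm i\theta}$, so $\mathbb E\eta^1=0$ and $\mathbb E\,\eta^1(\eta^1)^\top=0$. The same facts hold with primes. Expanding at $\eta^0$ and at $\eta'^0$, and using the two properties listed above, we get

$$\mathbb Ef(\eta)-\mathbb Ef(\eta')=\mathbb E\,\mathcal L_Af(\eta^0)+O(p^{3/2}e^{-3p\tau}).\tag{17}$$

*Lower bound.* Direct differentiation gives

$$\mathcal L_Af(z)=\frac{|A|}{|z|^2}\big(w^2+O(\delta(\hat\eta,z))\big).$$

We have $\delta(\hat\eta,\eta^0)\le\delta(\hat\eta,\eta)+|\eta^1|/|\eta|\to0$ in probability. Since $\delta\le1$ and $|\eta^0|^{-2}$ is bounded in $\mathbb L^{3/2}(\mathbb P)$, the error term has expectation $o(|A|)$. For the main term, the Cauchy–Schwarz inequality gives

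$$\mathbb E\frac{w^2}{|\eta^0|^2}\ge\frac{(\mathbb E|w|)^2}{\mathbb E|\eta^0|^2}.$$

The denominator is bounded. By (10), $\nu$ converges in law to a uniform point of the unit sphere of $\mathbb C^2$. By compactness of the set of real symmetric matrices of norm one, $\mathbb E|w|$ stays bounded away from $0$. Thus $\mathbb E\,\mathcal L_Af(\eta^0)\gtrsim|A|$ for large $p$.

Combining this with (16) and (17), we obtain $|A|\le e^{-2p\tau_1+o(p)}$. Fact (A2), applied to each entry of $d(Q-Q')$, ends the proof. □

Let $\tau^*$ be the supremum of the times $\tau\le T$ such that $Q=Q'$ on $[0,\tau]$. Sections 6.3.3 and 6.3.4 show that $\tau^*>0$. If $\tau^*<T$, Lemma 3 with $\tau$ slightly smaller than $\tau^*$ gives a contradiction. Hence $Q=Q'$ on $[0,T)$, and also at $T$, where neither function jumps. Theorem 1 is proved. □

### 6.4. Proofs of Theorem 2 and Proposition 3

**Proof of Theorem 2.** The jumps of a càdlàg function can be enumerated measurably. Hence $\mathcal Q_1=\{Q\in\mathcal Q:\operatorname{tr}Q(T)=1\}$ is a Borel subset of the Skorokhod space, and the characteristic functional of $\lambda_Q$ is Borel in $Q$. So $Q\mapsto\pi_Q$ is Borel. By Theorem 1 it is injective on $\mathcal Q_1$. By (A4), it has a Borel range and a Borel inverse.

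Define $\Phi(x)$ as the preimage in $\mathcal Q_1$ of $\lim_k\hat\pi_k(x)$, when this limit exists and lies in the range. Otherwise let $\Phi(x)$ be a fixed element of $\mathcal Q_1$. Proposition 2 gives the result. □

**Proof of Proposition 3.** Let $Z$ and $Z'$ be independent, with the two laws of the statement, and let $h(t)=e^{-1/t}$. Almost surely, $h*Z$ and $h*Z'$ are $C^\infty$, and they satisfy [H0] by (A1). Put

$$Y=(h*Z')*Z=(h*Z)*Z' .$$

Suppose that $\Phi_1$ exists. Conditioning on $Z'$ gives $\Phi_1(Y)=[Z]/[Z]_T$ almost surely. Conditioning on $Z$ gives $\Phi_1(Y)=[Z']/[Z']_T$ almost surely. These two deterministic functions are different. □

### 6.5. Proofs of Section 4

**Proof of Lemma 1.** Let $(y_l)$ be as in (A3). For laws $m,m'$ on $H$ with finite second moments, put

$$\mathsf d_0(m,m')=\left|\int\|x\|^2d(m-m')\right|+\sum_{l\geq1}2^{-l}e^{-\|y_l\|^4}\left|\int e^{\mathrm i\operatorname{Re}\langle x,y_l\rangle}d(m-m')\right| .$$

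By (A3), convergence for $\mathsf d_0$ implies weak convergence. On $\mathcal C_K$, the Gaussian law $\lambda_Q$ depends continuously on $Q$ for $\mathsf d_0$. Since $\Pi$ is continuous $\lambda_Q$-almost everywhere, $\pi_Q$ is continuous in $Q$. Define

$$e_K(k)=\sup\big\{\mathsf d(m\circ\Pi^{-1},\pi_Q):\ Q\in\mathcal C_K,\ \mathsf d_0(m,\lambda_Q)\le1/k\big\}.$$

These numbers are nondecreasing in $K$. They tend to $0$ as $k\to\infty$, by compactness of $\mathcal C_K$ and the continuous mapping theorem.

By stopping, assume that $Z=Z^c+B$ has bounded characteristics. We use (6), the bound $\mathsf M_R[\|B^\omega\|^2]=O(1/R)$, and Step 3 of Section 6.2 with $u=0$. The weights $e^{-\|y_l\|^4}$ absorb the constants of that step, and we get

$$\mathbb E\,\mathsf d_0(m_R,\lambda_{[Z]})\lesssim R^{-1/4}.$$

By the Borel–Cantelli lemma, almost surely $\mathsf d_0(m_{2^k},\lambda_{[Z]})\le1/k$ for all large $k$. Since $\hat\pi_k(Y)=m_{2^k}\circ\Pi^{-1}$, the lemma follows. □

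**Proof of Theorem 3.** Fix an outcome outside the exceptional null sets, and an integer $K$ such that $[Z]\in\mathcal C_K$.

By Proposition 1 and dominated convergence, each map $\hat\pi_k$ is continuous at $Y$. With (4), this implies $k_n\to\infty$. Letting $x\to Y$ within $H^0$ in the definition of $k_n$, we also get, for large $n$,

$$\mathsf d(\hat\pi_{k_n}(Y),\hat\pi_{k_n}(Y_n))\le1/k_n .$$

By Lemma 1, the integer $K$ therefore passes the test defining $K_n$ for all large $n$. Hence $K_n\le K$, $\widehat Q_n\in\mathcal C_K$, and

$$\mathsf d(\pi_{\widehat Q_n},\pi_{[Z]})\le2e_K(k_n)+2/k_n\to0 .$$

By continuity and Theorem 1, every limit point of $(\widehat Q_n)$ in the compact set $\mathcal C_K$ is a positive multiple of $[Z]$. The normalized estimators thus converge uniformly. □

## 7. Appendix

**(A1) Convolution theorem** (Titchmarsh (1926)). Let $f,h\in\mathbb L^1([0,t];\mathbb C)$ satisfy $f*h=0$ almost everywhere on $[0,t]$. If $f$ is not almost everywhere zero on any interval $[0,\varepsilon]$, then $h=0$ almost everywhere on $[0,t]$.

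**(A2) Decay of a Laplace transform.** Let $m$ be a finite signed measure on $[0,T]$. If $|\int e^{-pt}dm(t)|\le e^{-p\tau+o(p)}$ as $p\to+\infty$, then $m=0$ on $[0,\tau)$.

Indeed, for $0<\tau'<\tau$, the function $e^{\tau'z}\int e^{-zt}dm(t)$ is of exponential type. It is bounded on the imaginary axis and on the positive real axis. By the Phragmén–Lindelöf principle in each of the two quadrants, it is bounded on the right half-plane. The Paley–Wiener theorem then places the support of $m$ in $[\tau',\infty)$.

**(A3) Weak convergence in $H$.** Let $(y_l)$ enumerate the finite combinations of an orthonormal basis with coefficients in $\mathbb Q+\mathrm i\mathbb Q$. Let $m_n,m$ be laws on $H$ such that $\int\|x\|^2dm_n\to\int\|x\|^2dm<\infty$. If their characteristic functionals converge at every $y_l$, then $m_n\to m$ weakly.

Indeed, the characteristic functionals are uniformly Lipschitz, so the finite-dimensional marginals converge. If $P_k$ is the projection on the first $k$ basis vectors, Fatou's lemma gives

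$$\limsup_n\int\|x-P_kx\|^2dm_n\le\int\|x-P_kx\|^2dm,$$

and the right-hand side tends to $0$ as $k\to\infty$.

**(A4) Lusin–Souslin theorem** (Kechris (1995), Section 15.A). An injective Borel map between standard Borel spaces has a Borel range and a Borel inverse.
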